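# The Strength of the Relaxed Optimality Conditions of Box QP

Claude

*Autonomous unpublished manuscript*

## Abstract

Burer and Chen incorporated the first- and second-order optimality conditions of box-constrained quadratic programming into a semidefinite relaxation and proved that it gives the same bound as Shor's relaxation. We show that this equality hides exponential differences in strength. On an explicit family of instances, branch-and-bound with their relaxation and a suitable branching order reaches a prescribed tolerance in linearly many nodes. Every tree that uses only the first-order or only the second-order conditions has exponential size, even with moment relaxations of linear degree at its nodes. A second family separates their matrix inequality from its diagonal in the same way.

We then characterize what such relaxations can certify when the objective may be perturbed slightly, using additional variables. For every box QP, the smallest perturbation that lets a fixed linear programming relaxation of the optimality conditions certify a bound has, up to a polynomial and the tolerance, the size of the shortest proof of that bound by extended resolution and one local-search argument.

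## 1 Introduction

We study how much a convex relaxation can gain from the necessary optimality conditions of

$$\min\left\{ f(x) := \tfrac12 x^TQx + c^Tx + c_0 \ :\ 0\le x\le e\right\},\tag{1}$$

where $Q$ is symmetric and not positive semidefinite.

Global methods for (1) have long used the first-order conditions (Hansen et al., 1993; Vandenbussche and Nemhauser, 2005). Burer and Chen (2007) wrote the second-order conditions as a polynomial matrix inequality and built a semidefinite relaxation, (SDP$_{12}$), that contains both orders. They proved that its value equals that of Shor's relaxation. Yıldırım (2025) proved an analogous theorem for the first-order conditions of general quadratic programs, for finite bounds from the reformulation-linearization technique (RLT) and its semidefinite version.

Yet Burer and Chen observed that second-order information reduces the size of branch-and-bound trees. At high degree, first-order conditions are also known to help sum-of-squares certificates (Demmel et al., 2007). These results leave open how large the gain from second-order information can be, and what limits it.

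We prove three results.

1. On explicit instances with at most $10n$ variables, (SDP$_{12}$) reaches a prescribed tolerance with $O(n)$ nodes under a suitable branching order. Either order of conditions alone needs $2^{n/4}$ leaves, even with moment relaxations of degree $n/4$ (Theorems 3.2 and 3.5).
2. On a variant of these instances, the degree-12 moment relaxation of all the conditions reaches the tolerance without branching. If the matrix inequality is replaced by the rule that concave coordinates are binary, $2^{n/4}$ leaves are again needed (Theorems 3.5 and 4.1).
3. Suppose an arbitrarily small quadratic in old and new variables may be added to the objective. For every instance of (1), the degree-5 RLT relaxation of the optimality conditions is then polynomially equivalent, up to the tolerance, to extended resolution with one appeal to the existence of a local optimum (Theorem 5.1).

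The third result is the main one. Without optimality conditions, a perturbation of norm $\delta$ raises a moment bound by at most $\delta$. With them, it can carry an entire proof in a system that contains extended resolution, and hence cutting planes (Cook et al., 1987). No superpolynomial lower bound is known for such a system.

Several ingredients come from earlier work. Our instances start from the example of Jeroslow (1974), and our lower bounds use a theorem of Grigoriev (2001). Encoding circuits by geometrically decreasing weights, with two alternating copies, is a technique from the complexity of local search (Krentel, 1990; Schäffer and Yannakakis, 1991). Fearnley et al. (2024) encode circuits in the first-order conditions of (1). Our proof system is modelled on the analysis of dominance rules by Kołodziejczyk and Thapen (2024).

Section 2 defines the relaxations. Sections 3, 4 and 5 prove the three results in order.

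### 1.1 Notation and terminology

We write $e$ for the all-ones vector, $\circ$ for the Hadamard product and $\bullet$ for the trace inner product. For a polynomial $p$, $\|p\|$ is the sum of the absolute values of its coefficients. A *literal* is a variable $v$ or its complement $1-v$. We often use that an affine function which is nonnegative on the unit box is a nonnegative combination of literals. *Size* means bit length.

## 2 Optimality Conditions and Their Relaxations

Let $g:=Qx+c$ and $w:=x\circ(e-x)$. Every local minimizer of (1) has multipliers $y,z\ge0$ with

$$g+y-z=0,\qquad x\circ z=0,\qquad (e-x)\circ y=0.\tag{F}$$

Burer and Chen showed that the second-order condition can be written as

$$Q\circ ww^T\succeq0.\tag{S}$$

The diagonal of (S) says that

$$w_i=0\quad\text{whenever }Q_{ii}<0.\tag{D}$$

We call a point of the box *consistent* if $g_i\ge0$ whenever $x_i=0$, and $g_i\le0$ whenever $x_i=1$. Nothing is required of fractional coordinates.

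### 2.1 The relaxation (SDP$_{12}$)

Let $M$ linearize the outer product of $(1,x,y,w)$ with itself, with blocks $X$, $W$ and $M_{xy}$ standing for $xx^T$, $ww^T$ and $yx^T$. On a sub-box $[l,u]$, the relaxation (SDP$_{12}$) minimizes $\frac12Q\bullet X+c^Tx+c_0$ subject to

$$\begin{aligned}
&l\le x\le u,\qquad \operatorname{diag}(X)\le(l+u)\circ x-l\circ u,\\
&Qx+c+y\ge0,\qquad y\ge0,\\
&\operatorname{diag}(QX)+c\circ x+y=0,\qquad \operatorname{diag}(M_{xy})=y,\\
&w=x-\operatorname{diag}(X)\ge0,\qquad Q\circ W\succeq0,\qquad M\succeq0.
\end{aligned}$$

**Proposition 2.1.** *At every feasible solution of (SDP$_{12}$), the point $x$ is consistent. If $Q_{ii}<0$ and $[l_i,u_i]$ is $[0,\frac12]$ or $[\frac12,1]$, then $x_i=0$ or $x_i=1$, respectively.*

*Proof.* If $x_i=0$, then $X_{ii}=0$ and $X_{\cdot i}=0$. Hence $y_i=0$ and $g_i\ge0$. If $x_i=1$, then $X_{ii}=1$ and $X_{\cdot i}=x$. Hence $g_i=-y_i\le0$.

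If $Q_{ii}<0$, then $W_{ii}=0$, so $w_i=0$ and $X_{ii}=x_i$. On the two half-intervals, the bound on $X_{ii}$ reads $x_i\le\frac12x_i$ and $x_i\le\frac32x_i-\frac12$. □

The equations $X_{ii}=x_i$ for $Q_{ii}<0$ are in fact all that $Q\circ W\succeq0$ contributes to (SDP$_{12}$). Given them, take $W$ diagonal, with entry $w^Tw$ where $Q_{ii}\ge0$ and $0$ elsewhere, and take the other blocks involving $w$ to be $wx^T$ and $wy^T$. The off-diagonal part of (S) matters only in stronger relaxations.

### 2.2 Moment and RLT relaxations

The *moment relaxation of degree $D$* on $[l,u]$ (Lasserre, 2001) minimizes $L(f)$ over linear functionals $L$ on the polynomials in $(x,y,z)$ of degree at most $D$, subject to

$$L(1)=1,\qquad L(\pi p^2)\ge0.$$

Here $p$ is any polynomial, and $\pi$ is any product of factors $x_i-l_i$, $u_i-x_i$, $y_i$ and $z_i$. To impose an equation $q=0$ is to require $L(qp)=0$ for all $p$. To impose (S) is to require $L\big(\pi\,p^T(Q\circ ww^T)p\big)\ge0$ for all polynomial vectors $p$. All constraints are restricted to degree at most $D$.

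Let (RLT$^D$) be the linear program obtained on the whole box by imposing (F) and (D) and keeping only the inequalities $L(\pi)\ge0$. In all of these relaxations, including (SDP$_{12}$), a quadratic $h(x)$ has relaxed value between $-\|h\|$ and $\|h\|$.

**Lemma 2.2.** *Let $L$ be feasible for (RLT$^D$), and let $\pi$ be a product of $j$ literals.*

*(i) If $L(\pi)=0$, then $L(\pi p)=0$ for all polynomials $p(x)$ of degree at most $D-j$.*

*(ii) If $L(\pi)>0$ and $j\le D-2$, then $x^\pi:=L(\pi x)/L(\pi)$ is a consistent point.*

*(iii) In case (ii), suppose $\pi$ contains a literal of $v$, and $L$ vanishes on the multiples of $v(1-v)$ of degree at most $j+1$. Then this literal equals $1$ at $x^\pi$.*

*Proof.* Part (i) follows by repeated use of $0\le L(\pi x_i)\le L(\pi)$. The same inequalities put $x^\pi$ in the box. By (F),

$$L(\pi x_ig_i)=-L(\pi x_iy_i)\le0,\qquad L\big(\pi(1-x_i)g_i\big)=L\big(\pi(1-x_i)z_i\big)\ge0.\tag{2}$$

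If $x_i^\pi=1$, then $L(\pi(1-x_i))=0$, and (i) gives $L(\pi g_i)=L(\pi x_ig_i)\le0$. The case $x_i^\pi=0$ is symmetric. Since $g$ is affine, (ii) follows. For (iii), the product of $\pi$ and the complementary literal is a multiple of $v(1-v)$. □

A *tree* is built by repeatedly splitting a node in two. A split either divides the range of one coordinate at any point or, when (F) is imposed, sets one of the two factors of a complementarity equation to zero. The tree *certifies* $\beta$ if the relaxation at every leaf is infeasible or has value at least $\beta$.

## 3 Comparison of the Relaxations Within Branch-and-Bound

We attach a counting circuit of negligible weight to a parity problem. At points satisfying both orders of conditions, the circuit counts correctly. The first-order conditions alone also admit saddle points at which the circuit does not see its input.

### 3.1 The instances

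Let $n=2^r-1$ with $r\ge5$. Let the tolerance $\tau\le1/10$ be the reciprocal of an integer, and put $\delta:=\tau/(20n^2)$. For $\xi\in[0,1]^n$, define

$$f_0(\xi):=(2e^T\xi-n)^2+5\sum_i\xi_i(1-\xi_i).$$

This function is strictly concave in each coordinate and $n$ is odd, so its minimum is $1$.

**Copies.** Write $\bar v:=2v-1$ for any variable $v$. For each $i$, introduce variables $a_i,s_i,t_i$ and the quadratic

$$\phi_i:=\bar a_i(4\bar s_i+4\bar t_i-\bar\xi_i)+\bar t_i(8\bar s_i-2\bar\xi_i).$$

**Counter.** We add up the $a_i$ with full adders. A counter for one input is a wire. A counter for $2^k-1$ inputs adds the outputs of two counters for $2^{k-1}-1$ inputs by ripple carry, using the remaining input as the initial carry. Label its new adders $(k,j)$, where $j=0,\dots,k-2$ is the bit position.

The whole counter has at most $n$ adders, and $k+j$ increases strictly along every wire. Call its outputs $o_0,\dots,o_{r-1}$.

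**Gates.** A *gate* is a new variable $v$ with an affine form $\ell_v$, a threshold $\theta_v$ and a level. There are three kinds.

- An adder $(k,j)$ with inputs $p_1,p_2,p_3$ has a *carry* $\kappa$, with form $p_1+p_2+p_3-1$, threshold $\frac14$ and level $2(k+j)$.
- It also has a *sum* $\sigma$, with form $p_1+p_2+p_3-2\kappa$, threshold $\frac14$ and level $2(k+j)+1$.
- There is one *check* for each of the forms $\pm(p_1+p_2+p_3-\sigma-2\kappa)$ and $\pm(a_i-\xi_i)$. Checks have threshold $\delta$ and level $4r+2$.

The *scope* of a check is $\{p_1,p_2,p_3,\sigma,\kappa\}$ or $\{\xi_i,a_i,s_i,t_i\}$, according to its form.

Let $\omega_v:=\delta\cdot100^{-\operatorname{level}(v)}$ and $\eta:=\frac{\delta}{100}\min_v\omega_v$. Writing $w_v=v(1-v)$, define

$$h^\pm:=\sum_i\phi_i+\sum_{\text{gates }v}\big(\omega_v\,v(\theta_v-\ell_v)+\eta w_v\big)\mp\eta\sum_i(w_{a_i}+w_{s_i}+w_{t_i}),$$

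$$f^\pm:=f_0+\frac{\tau}{\lceil\|h^\pm\|\rceil}\,h^\pm .$$

Both instances have at most $10n$ variables, and their optimal values lie in $[1-\tau,1+\tau]$. After denominators are cleared, the coefficients are integers bounded by a polynomial in $n/\tau$. The Hessian of $f^-$ has negative diagonal. The same holds for $f^+$ except at $a_i,s_i,t_i$, where the diagonal is positive.

Each variable occurs in the forms $\ell_v$ with total absolute coefficient at most $10$. A gate occurs only in forms of higher level, and a check occurs in none. Hence, throughout the box,

$$\frac{\partial h^\pm}{\partial v}=\omega_v(\theta_v-\ell_v+\zeta_v),\qquad|\zeta_v|\le\frac{\theta_v}{2}\tag{3}$$

for every gate $v$. The gradient of $h^\pm$ with respect to $(\bar a_i,\bar s_i,\bar t_i)$ is

$$\Big(H\pm\frac\eta2I\Big)\begin{pmatrix}\bar a_i\\\bar s_i\\\bar t_i\end{pmatrix}-\begin{pmatrix}\bar\xi_i-\rho_i\\0\\2\bar\xi_i\end{pmatrix},\qquad H:=\begin{pmatrix}0&4&4\\4&0&8\\4&8&0\end{pmatrix}.\tag{4}$$

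Here $\rho_i$ is a linear function of the gates whose forms contain $a_i$, and $|\rho_i|\le\delta/100$.

### 3.2 A linear tree for (SDP$_{12}$)

**Lemma 3.1.** *Consider a consistent point for $f^+$ or $f^-$.*

*(i) If all variables in the scope of a check are binary, then the check is not equal to $1$.*

*(ii) If all checks equal $0$ and $o_{r-1}$ is binary, then $(2e^T\xi-n)^2\ge1-\tau$.*

*Proof.* By (3), $v=1$ implies $\ell_v\ge\theta_v/2$, and $v=0$ implies $\ell_v\le3\theta_v/2$. So if $v$ is binary and $\ell_v$ is an integer, then $v=1$ exactly when $\ell_v\ge1$.

(i) For an adder, it follows that $\kappa$ and $\sigma$ are the correct carry and sum. For a copy, the second entry of (4) has the sign of $\bar t_i$, so $\bar s_i=-\bar t_i$. The first entry then has the sign of $-\bar\xi_i$, so $a_i=\xi_i$. In both cases the form of the check vanishes, so the check cannot equal $1$.

(ii) Every check form has absolute value at most $2\delta$. The difference $e^T\xi-\sum_j2^jo_j$ is the sum of the forms $\xi_i-a_i$ and the forms $2^j(p_1+p_2+p_3-\sigma-2\kappa)$. Its absolute value is therefore at most $4n^2\delta=\tau/5$. According to the value of $o_{r-1}$, the sum $\sum_j2^jo_j$ is at least $(n+1)/2$ or at most $(n-1)/2$. Thus $|2e^T\xi-n|\ge1-2\tau/5$. □

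**Theorem 3.2.** *For $f^-$, there is a tree with at most $260n$ nodes that certifies $1-2\tau$ using (SDP$_{12}$) and midpoint splits.*

*Proof.* By Proposition 2.1, a midpoint split fixes its variable to $0$ or $1$, and every relaxed solution gives a consistent point.

Split on the checks one at a time. In the child where the current check is $1$, split on all variables of its scope. This subtree has at most $63$ nodes, and its leaves are infeasible by Lemma 3.1(i). Continue in the child where the check is $0$.

After at most $4n$ checks, split on $o_{r-1}$. At the two resulting leaves, $X\succeq xx^T$, $w\ge0$ and Lemma 3.1(ii) show that $f_0$ has relaxed value at least $1-\tau$. The rest of the objective contributes at least $-\tau$. □

### 3.3 Exponential trees for weaker sets of conditions

**Lemma 3.3.** *For each of $f^+$ and $f^-$, there is an affine map $\xi\mapsto(x(\xi),y(\xi),z(\xi))$ with the following properties.*

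*(i) The vector $x(\xi)$ extends $\xi$, and each of its coordinates depends on at most one $\xi_i$.*

*(ii) For binary $\xi$, the point $x(\xi)$ lies in the box, all gates are binary, $y,z\ge0$, and complementarity holds.*

*(iii) The vector $g+y-z$ equals $4(2e^T\xi-n)$ in the coordinates $\xi_i$ and is zero elsewhere.*

*Proof.* Fix a binary $\xi$ and provisionally set every $a_i=\frac12$. In order of level, set $v=1$ if $\ell_v>0$, and $v=0$ otherwise. Each $\ell_v$ is a multiple of $\frac12$. Only the two checks of $a_i-\xi_i$ depend on $\xi_i$, so $\rho_i$ depends on $\xi_i$ alone.

Keeping the gates fixed, redefine $(\bar a_i,\bar s_i,\bar t_i)$ to be the zero of (4). The eigenvalues of $H$ are $-8$ and $4\pm4\sqrt3$, so the inverse of $H\pm\frac\eta2I$ has spectral norm at most $\frac12$. The zero therefore lies within $\delta/100$ of $(0,\bar\xi_i/4,0)$. It is interior and depends only on $\xi_i$.

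This change moves each $\ell_v$ by at most $\delta/50$. By (3), gates equal to $0$ have positive derivative and gates equal to $1$ have negative derivative. For every new variable, let $z$ and $y$ be the positive and negative parts of its derivative.

The derivative with respect to $\xi_i$ is $4(2e^T\xi-n)+\gamma_i$, where $\gamma_i$ depends only on $\xi_i$ and is within $\tau$ of $5(1-2\xi_i)$. Here let $z$ and $y$ be the positive and negative parts of $\gamma_i$.

A function of one binary variable is affine, so $x(\xi)$ is affine. Each multiplier either depends on one $\xi_i$ or is, up to a fixed sign, the derivative of a constant gate. So the multipliers are affine too. □

**Lemma 3.4** (Grigoriev, 2001). *Let $D\ge1$ and $m$ be integers, and let $\alpha$ be real with $D\le\alpha\le m-D$. There is a linear functional $\Lambda$ on the real functions on $\{0,1\}^m$ such that $\Lambda(1)=1$, $\Lambda(p^2)\ge0$ for $\deg p\le D$, and $\Lambda((e^T\xi-\alpha)p)=0$ for $\deg p<m$.*

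**Theorem 3.5.** *Let $2\le D\le n/4$. In each of the following cases, every tree that certifies a value greater than $\tau$ using moment relaxations of degree $D$ has at least $2^{n/4}$ leaves:*

*(i) the instance is $f^-$, and (F) is imposed;*

*(ii) the instance is $f^+$, and (F) and (D) are imposed;*

*(iii) the instance is $f^-$ or $f^+$, and (S) and (D) are imposed.*

*Proof.* In cases (i) and (ii), use the map of Lemma 3.3. In case (iii), set all new variables and all multipliers to zero.

Route each $\xi\in\{0,1\}^n$ down the tree to a leaf that contains its image. At each split, the child can be chosen by looking at one coordinate of $x(\xi)$, and hence at no more than one $\xi_i$. The sets routed to the leaves are therefore empty or subcubes. If there are fewer than $2^{n/4}$ leaves, one of these subcubes fixes fewer than $n/4$ coordinates.

On that subcube, $e^T\xi=n/2$ asks the $m$ remaining coordinates to sum to a number $\alpha$ with $n/4\le\alpha\le m-n/4$. Take $\Lambda$ from Lemma 3.4 and define

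$$L(p):=\Lambda\big(p(x(\xi),y(\xi),z(\xi))\big).$$

Every factor of a product $\pi$ at this leaf becomes an affine function that is nonnegative on the subcube. So $\pi$ becomes a nonnegative combination of products $\pi'$ of literals. Since $\pi'p^2=(\pi'p)^2$ at binary points, $L(\pi p^2)\ge0$.

The imposed equations, including those created by splits, either vanish on the subcube or become multiples of $2e^T\xi-n$. In case (iii), $w$ vanishes on the subcube, so (S) holds as well. Thus $L$ is feasible at the leaf. Finally $L(f_0)=0$, so the value of the leaf is at most $\tau$. □

Case (iii) with $D\ge4$ covers Shor's relaxation and the relaxation (SDP$_2$) of Burer and Chen. These agree with (SDP$_{12}$) at the root of every instance, but on $f^-$ they need exponentially more nodes.

## 4 The Matrix Inequality at the Root

Theorem 3.2 uses only the diagonal of (S). Together with Theorem 3.5(ii), the next result shows that the off-diagonal entries give a further exponential gain.

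**Theorem 4.1.** *For $f^+$, the moment relaxation of degree $12$ on the whole box, with (F), (D) and (S) imposed, has value at least $1-2\tau$.*

*Proof.* Let $L$ be feasible. We first show that it treats $a_i,s_i,t_i$ as binary. We drop the index $i$, and all multiples below are by polynomials in $x$.

For $\deg p\le2$, apply (S) to the vector with entries $pw_t$ at $s$, $-pw_s$ at $t$, and zero elsewhere. Since $Q_{ss}+Q_{tt}-2Q_{st}<0$, we obtain $L(p^2w_s^2w_t^2)=0$. By Cauchy–Schwarz, $L$ vanishes on the multiples of $w_sw_t$ of degree at most $12$.

By (F), $L$ also vanishes on the multiples of $w_sg_s$. By (4), $g_s$ is proportional to $8\bar s+A$, where $A$ is affine and $|A|\le7$ on the box. Multiply by $8\bar s-A$ and use $\bar s^2=1-4w_s$. Next expand $g_s$ in the variable that actually carries the coefficient $8$, which by (4) is $\bar t$: writing $g_s$ as a multiple of $8\bar t+A$ with $A=4\bar a+\frac\eta2\bar s$, the multiplier is $8\bar t-A$ and the identity needed is $\bar t^2=1-4w_t$. For every product $\pi$ of at most $8$ literals,

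$$0=L\big(\pi w_s(64-A^2)\big)=15L(\pi w_s)+L\big(\pi w_s(7-A)(7+A)\big).$$

Both terms on the right are nonnegative, so $L(\pi w_s)=0$. The form $8\bar s+A$ above is the one that applies to $g_t$, with $A=4\bar a-2\bar\xi+\frac\eta2\bar t$, and it gives $L(\pi w_t)=0$ in the same way.

By (4), no consistent point has $s=t\in\{0,1\}$. Lemma 2.2 gives $L(st)=L((1-s)(1-t))=0$. Hence $L((\bar s+\bar t)p)=0$ for $\deg p\le10$.

Now $g_a$ is proportional to $4(\bar s+\bar t)-\bar\xi+B$, where $B$ is affine and $|B|\le\frac12$. Multiply $w_ag_a$ by $\pi(\bar\xi+B)$ and use (D) for $\xi$. This gives $L(\pi w_a(1-B^2))=0$ for products of at most $7$ literals, and so $L(\pi w_a)=0$ as before.

Lemma 2.2(iii) now applies to all variables, for products of up to six literals. For a check $v$, expand $L(v)$ over the binary assignments to its scope. Every term is zero by Lemma 3.1(i), so $L(v)=0$.

Let $\pi$ be $o_{r-1}$ or $1-o_{r-1}$, with $L(\pi)>0$. All checks vanish at $x^\pi$. By Cauchy–Schwarz and Lemma 3.1(ii),

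$$L\big(\pi(2e^T\xi-n)^2\big)\ge(1-\tau)L(\pi).$$

This also holds if $L(\pi)=0$. Adding the two inequalities gives $L(f_0)\ge1-\tau$, and so $L(f^+)\ge1-2\tau$. □

## 5 Equivalence of (RLT$^5$) and Improvement Proofs

The preceding instances hide one particular argument, a count, in a small perturbation. We now determine which arguments can be hidden in this way.

### 5.1 Improvement proofs

Fix a rational instance $f$ of (1) in $n$ variables, a rational bound $\beta$ and a rational tolerance $\delta>0$. A *perturbation* is a rational quadratic $h$ in $x$ and any number of new box variables, with $\|h\|\le\delta$. It changes the optimal value by at most $\delta$.

Let $k\ge1$ be least with $2^{2-k}\|f\|\le\delta$. Bits $b_{ij}$ describe the grid point $\hat x_i:=\sum_{j=1}^k2^{-j}b_{ij}$. The minimum of $f$ on this grid is within $\delta$ of its minimum on the box.

In this section, circuits consist of gates $v=p\wedge q$ whose inputs are literals or constants. An *extended resolution derivation* is a resolution derivation from the defining clauses of the given gates and of any further gates one chooses to add.

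We fix a circuit with output $\gamma$ that tests whether $f(\hat x)\ge\beta$. Let $F(b)$ be a positive multiple of $f(\hat x)-\beta$ with integer coefficients. Using a gate for each product of bits, write

$$F=\sum_{i\ge1}\lambda_il_i-\lambda_0,$$

where the $l_i$ are literals and the $\lambda_i$, $i\ge1$, are nonnegative integers. Choose $R$ with $2^R>|\lambda_0|+\sum_{i\ge1}\lambda_i$. Starting from the binary expansion of $2^R-\lambda_0$, add each $l_i$ at the positions of the ones of $\lambda_i$, using chains of half adders. Discard carries out of position $R$, and let $\gamma$ be bit $R$ of the result.

An *improvement proof of $\beta$* consists of:

- a circuit $V(b,U)$ that outputs a binary number, where $U$ is a vector of auxiliary bits;
- a circuit $\nu(b,U)$ that outputs a vector $U'$ of the same length as $U$;
- an extended resolution derivation of the clause $\gamma\vee\sigma$, where $\sigma$ tests whether $V(b,U')>V(b,U)$.

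For the last test, let $V_j$ and $V'_j$ be the bits of the two numbers, with $j=1$ least significant. Put $\sigma_0:=0$, let $\sigma_j$ be the majority of $V'_j$, $1-V_j$ and $\sigma_{j-1}$, and let $\sigma$ be the last $\sigma_j$.

Such a proof is sound: for each $b$, a maximizer $U$ of $V(b,\cdot)$ makes $\sigma$ false, so $\gamma$ is true. Ordinary extended resolution is the case of constant $V$. The general case is the propositional form of polynomial local search, which Kołodziejczyk and Thapen (2024) use to determine the strength of the dominance rule in solver certificates.

**Theorem 5.1.** *In both statements, "polynomial" refers to the size of $(f,\beta,\delta)$ together with the given proof or perturbation.*

*(i) From an improvement proof of $\beta$, one can compute in polynomial time a perturbation $h$ such that (RLT$^5$) for $f+h$ has value at least $\beta-2\delta$.*

*(ii) If $h$ is a perturbation and (RLT$^5$) for $f+h$ has value at least $\beta+2\delta$, then $\beta$ has an improvement proof of polynomial size.*

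*Statement (ii) also holds for the moment relaxation of any fixed degree with (F), (D) and (S), provided the bound is given by a rational dual certificate whose size is counted.*

### 5.2 Construction of the perturbation

We keep two registers $U^0,U^1$ and a selector $s$. The selected register drives the other one to its successor under $\nu$, and the selector prefers the register with the larger verified value of $V$.

For each register we build a copy of $V$ from *signals*, which can all be off at once. For an input or constant $A$, put $A^+:=A$ and $A^-:=1-A$. Negation exchanges the two superscripts. For each gate $G=A\wedge B$, introduce signals $G^+,G^\circ,G^-$, in this order, with forms

$$\ell_{G^+}=2-A^+-B^+,\qquad \ell_{G^\circ}=2-A^+-B^-,\qquad \ell_{G^-}=1-A^--G^\circ .$$

We may assume that the outputs of $V$ are gates. Let $o^i_j$ be the positive signal of output $j$ on side $i$, and put $Z^i:=\sum_j2^jo^i_j$.

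The *term* of an ordinary gate $v=p\wedge q$ is $v(\frac32-p-q)$. We list quadratics $h_1,h_2,\dots$ in seven consecutive groups, in topological order within each group.

1. **Digits.** The terms $b_{ij}(2^{-j}-r_{i,j-1})$, where $r_{ij}:=x_i-\sum_{j'\le j}2^{-j'}b_{ij'}$.
2. **Signals.** The terms $t\,\ell_t$ for all signals $t$ on both sides.
3. **Switch.** The term $-sZ^1-(1-s)Z^0$.
4. **Control.** The terms of the ordinary gates that compute
$$U_j=(s\wedge U^1_j)\vee(\neg s\wedge U^0_j),\qquad U'=\nu(b,U),$$
$$m^i=\bigwedge_j\big((U^i_j\wedge U'_j)\vee(\neg U^i_j\wedge\neg U'_j)\big)\qquad(i=0,1).$$
5. **Drive.** The single term
$$\sum_{i=0,1}\Big((1-2m^i)\sum_{t\text{ on side }i}t+\sum_j(1-2U'_j)U^i_j\Big).$$
6. **Bookkeeping.** The terms of all other ordinary gates. These are the remaining gates of the improvement proof, reading $b,U,U'$ from above, and polynomially many gates specified in Section 5.3.
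7. **Concavity.** The single term $\sum_vv(1-v)$, over all new variables.

Let $K\ge1$ bound every partial derivative of every $h_j$ on the box, and put $\mu:=2^{-k}/(4k)$. Define $h$ to be $\sum_j(\mu/2K)^jh_j$, scaled so that $\|h\|=\delta$. It has polynomial size, and $Q_{vv}<0$ for every new variable $v$.

The terms after $h_j$ contribute at most $\mu\le\frac14$ times the weight of $h_j$ to any partial derivative. This gives the following rule, and its mirror image for negative derivatives.

> **Priority rule.** Let $v$ be a new variable. If at some point $\partial h_j/\partial v\ge\frac12$ and $\partial h_{j'}/\partial v\ge0$ for all $j'<j$, then $g_v>0$ there.

### 5.3 Proof of Theorem 5.1(i)

Let $L$ be feasible for (RLT$^5$) for $f+h$. Call a consistent point *admissible* if every ordinary gate $v=p\wedge q$ satisfies

$$p+q-1\le v\le\min\{p,q\}.$$

Call a clause in the new variables *forced* if no admissible point makes all its literals zero. The defining clauses of ordinary gates are forced.

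**Lemma 5.2.** *For every ordinary gate $v=p\wedge q$, the functional $L$ vanishes on the product of $v-pq$ with any polynomial of degree at most $2$ in the box variables. Consequently, $x^\pi$ is admissible whenever $\pi$ is a product of at most two literals and $L(\pi)>0$.*

*Proof.* The polynomial $v-pq$ is a signed sum of products of three literals, one for each assignment to $(p,q,v)$ with $v\ne pq$. The first term containing $v$ is its own. By the priority rule, no consistent point realizes such an assignment. By Lemma 2.2, $L$ vanishes on these products and on their multiples.

For the second claim, $L(\pi v)=L(\pi pq)$. The required inequalities follow because $L$ is nonnegative on $\pi p(1-q)$, $\pi(1-p)q$ and $\pi(1-p)(1-q)$. □

**Lemma 5.3.** *The unit clause $\gamma$ has a resolution derivation of polynomial size from forced clauses. These clauses remain forced when gates are added to group 6.*

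*Proof.* We treat $s=1$, since $s=0$ is symmetric. Put the gates $d_j=o^1_j\wedge\neg o^0_j$ in group 6. No admissible point with $s=1$ has any of the following five configurations. In the first three, the two inputs of the signal $t$ are assumed to be binary.

(a) On either side, $t=1$ and $\ell_t\ge1$. The first term containing $t$ has derivative $\ell_t$, so $g_t>0$.

(b) On side 0, $t=1$, $\ell_t\ge0$, $m^0=0$, and all signals reading $t$ are zero. Every term before the drive has nonnegative derivative in $t$, and the drive has derivative $1$. So $g_t>0$.

(c) On side 0, $t=0$, $\ell_t\le0$ and $m^0=1$. Every term before the drive has nonpositive derivative in $t$, and the drive has derivative $-1$. So $g_t<0$.

(d) All signals on side 0 are zero, and $U^0_j,U'_j$ are binary and different. The three control gates reading $U^0_j$ are then zero. So every term before the drive has derivative zero in $U^0_j$, and the drive gives the sign forbidden by consistency.

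(e) For some $j$, we have $o^0_j=1$, $o^1_j=0$, and $d_{j'}=0$ for all $j'>j$. Admissibility gives $o^1_{j'}\le o^0_{j'}$ for $j'>j$, so $Z^0-Z^1\ge1$. The switch is the first term containing $s$, so $g_s>0$.

These exclusions are polynomially many forced clauses, and their proofs do not depend on which further gates lie in group 6. Assume $s=1$ and $\gamma=0$. The given derivation yields $\sigma=1$. We reach a contradiction in four steps.

*Step 1.* By (a) and induction over the gates, $G^+$ and $G^-$ are never both $1$, and neither are $A^-$ and $G^\circ$. Hence $\ell_t\ge0$ for every signal.

*Step 2.* Suppose $m^0=0$. By (b) and induction in reverse order, all signals on side 0 are zero. Then (d) gives $U^0=U'$, so $m^0=1$. This contradiction shows that $m^0=1$, and therefore $U^0=U'$.

*Step 3.* By (c) and induction, on side 0 the signal $G^+$ or $G^-$ is $1$ whenever $G$ is true or false, respectively, in $V(b,U')$. By (a) and induction, on side 1 the signal $G^+$ or $G^-$ is $1$ only if $G$ is true or false, respectively, in $V(b,U)$. Thus $o^1_j\le V_j$ and $V'_j\le o^0_j$ for all $j$.

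*Step 4.* Proceed downward from the top bit, maintaining $\sigma_j=1$ and $d_{j'}=0$ for $j'>j$. By (e) and Step 3, $(V'_j,V_j)\ne(1,0)$. So $\sigma_j=1$ forces $V'_j=V_j$ and $\sigma_{j-1}=1$, and Step 3 then gives $d_j=0$. We arrive at $\sigma_0=1$, a contradiction.

There are polynomially many inferences. Each involves a bounded number of variables besides those already fixed, and so takes polynomially many resolution steps. Discharging the assumptions gives $\gamma\vee\neg s$. The symmetric argument gives $\gamma\vee s$, and these two clauses resolve to $\gamma$. □

The next argument is a version of the simulation of narrow resolution by RLT (Dantchev et al., 2009).

**Lemma 5.4.** *With suitable gates in group 6, $L(\gamma)=1$ and $L(f(\hat x))\ge\beta$.*

*Proof.* For each clause $C$ in the derivation of Lemma 5.3, add a chain of gates whose output $e_C$ is the conjunction of the negated literals of $C$. At an admissible point, $e_C=1$ if and only if all literals of $C$ are zero. We show by induction that $L(e_C)=0$.

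If $C$ is forced and $L(e_C)>0$, then the admissible point $x^{e_C}$ gives a contradiction.

Suppose $C$ is obtained by resolving on $v$, and $L(e_C)>0$. Choose $\pi\in\{e_Cv,\ e_C(1-v)\}$ with $L(\pi)>0$. At $x^\pi$, all literals of one premise $C'$ vanish. Thus $L(\pi e_{C'})=L(\pi)>0$, which contradicts $L(e_{C'})=0$.

The last clause gives $L(\gamma)=1$.

Implement a half adder on $p,q$ by the carry $\kappa=p\wedge q$ and the sum $\neg\kappa\wedge\neg(\neg p\wedge\neg q)$. By Lemma 5.2 and (D), $L$ assigns these the values $L(pq)$ and $L(p+q-2pq)$. So each half adder preserves the weighted total under $L$. The output bits and the discarded carries have nonnegative values, which gives $2^R+L(F)\ge2^RL(\gamma)$. Hence $L(F)\ge0$. □

It remains to connect the bits with the continuous variables.

**Lemma 5.5.** *With suitable gates in group 6, $|L(f(x)-f(\hat x))|\le\delta$.*

*Proof.* Fix $i$ and drop it from the notation. The derivative in $b_j$ is a positive multiple of $2^{-j}-r_{j-1}+\zeta$, where $\zeta$ is affine and $|\zeta|\le\mu$ on the box. By (2) and (D),

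$$L(\pi b_jr_j)\ge-\mu$$

for every product $\pi$ of at most two literals.

Put $\alpha_k:=1$ and add the gates $\alpha_{j-1}=\alpha_j\wedge\neg b_j$. Let $l$ be a literal or $1$. Lemma 5.2 and (D) give

$$L(l\alpha_jr_j)=L(l\alpha_jb_jr_j)+L(l\alpha_{j-1}r_{j-1}).$$

Since $r_0=x_i$ is a literal, summing over $j$ yields $L(lr_k)\ge-k\mu$.

Complementing $x_i$ and all the bits replaces $r_j$ by $2^{-j}-r_j$. The symmetric argument therefore gives $L(l(2^{-k}-r_k))\ge-k\mu$. Together these show that

$$|L(l(x_i-\hat x_i))|\le2^{1-k}.$$

Finally, $x_ix_j-\hat x_i\hat x_j=(x_i-\hat x_i)x_j+\hat x_i(x_j-\hat x_j)$, and $\hat x_i$ is a nonnegative combination of literals with total weight less than $1$. The total error is thus at most $2^{2-k}\|f\|\le\delta$. □

Lemmas 5.4 and 5.5 and $L(h)\ge-\delta$ give $L(f+h)\ge\beta-2\delta$. This proves part (i).

### 5.4 Proof of Theorem 5.1(ii)

Write $\tilde f:=f+h$, and let $x,Q,g,w$ now refer to $\tilde f$. A *dual certificate* is an identity expressing $\tilde f-\beta-2\delta$ as a sum of terms of three kinds:

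$$\lambda\pi p^2,\qquad qp,\qquad \lambda\pi\,p^T(Q\circ ww^T)p.$$

Here $\lambda\ge0$, and $q=0$ is an equation of (F) or (D). For (RLT$^5$), linear programming duality supplies a certificate of polynomial size. It therefore suffices to turn a certificate into an improvement proof.

Take a point of the box with $\tilde f(x)\le\beta+\delta$, and let $z,y$ be the positive and negative parts of $g$. The terms of the certificate sum to at most $-\delta$. Terms of the first kind are nonnegative, and $g+y-z=0$.

Consequently, there is an integer $\Gamma$ of polynomial bit length, computable from the certificate and the instance, such that one of the following holds:

- $x_iz_i\ge1/\Gamma$ or $(1-x_i)y_i\ge1/\Gamma$, for some $i$;
- $d^TQd\le-1/\Gamma$, for some $d=w\circ p$ with $\max_i|p_i|\le1$.

The index $i$ or the vector $p$ is found by evaluating the terms. A violation of (D) falls under the second case, with $p$ a unit vector. We may also assume that $\Gamma\ge|Q_{ii}|$ for all $i$.

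In the first case, decrease $x_i$ by $x_i/\Gamma^2$ or increase it by $(1-x_i)/\Gamma^2$, respectively. In the second case, both points $x\pm d$ lie in the box, and we move to the better one. Either move decreases $\tilde f$ by at least $1/(2\Gamma^3)$. Fix a refinement of the grid, with polynomially many digits, on which rounding loses at most half of this decrease.

Let $U$ encode a point of the refined grid. Let $x(b,U)$ be whichever of this point and $(\hat x,0)$ has the smaller value of $\tilde f$. Define $V(b,U)$ to be $-\tilde f(x(b,U))$, scaled and shifted to a nonnegative integer. Let $\nu(b,U)$ encode the rounded result of the move from $x(b,U)$, or return $U$ if no move is found.

If $\gamma$ is false, then $\tilde f(x(b,U))\le f(\hat x)+\delta<\beta+\delta$. A move is then found, and $V$ strictly increases. So $\gamma\vee\sigma$ always holds.

This verification uses only polynomial-time rational arithmetic, the laws of ordered fields, and induction over explicitly listed terms and gates. It is therefore a proof in Cook's theory PV of polynomial-time reasoning, uniformly in the certificate. By the theorem of Cook (1975), the propositional translations of a theorem of PV have extended resolution proofs of polynomial size. Substituting the bits of the certificate gives the required derivation of $\gamma\vee\sigma$. □

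## 6 Conclusion

The relaxation of Burer and Chen gains nothing over Shor's relaxation at the root, but it can shrink a branch-and-bound tree from exponential to linear size, and this can require both orders of conditions. The off-diagonal part of their matrix inequality has a separate exponential effect at fixed degree.

Once small perturbations with new variables are allowed, a fixed linear programming relaxation of the conditions has the strength of improvement proofs. In particular, showing that some valid bounds need perturbations of superpolynomial size would give a superpolynomial lower bound for extended resolution, which is a longstanding open problem.

These results concern the existence of certificates. The tree of Theorem 3.2 follows a branching order designed for the instance. The perturbation of Theorem 5.1 is built from a known proof and has exponentially small coefficients. We leave open the exact strength of the first-order conditions alone under perturbation, and whether useful perturbations can be found without a proof in hand.

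## References

S. Burer and J. Chen. Relaxing the optimality conditions of box QP. Manuscript, University of Iowa, 2007. Published in *Computational Optimization and Applications*, 48:653–673, 2011.

S. A. Cook. Feasibly constructive proofs and the propositional calculus. In *Proceedings of STOC*, pages 83–97, 1975.

W. Cook, C. R. Coullard, and Gy. Turán. On the complexity of cutting-plane proofs. *Discrete Applied Mathematics*, 18:25–38, 1987.

S. Dantchev, B. Martin, and M. Rhodes. Tight rank lower bounds for the Sherali–Adams proof system. *Theoretical Computer Science*, 410:2054–2063, 2009.

J. Demmel, J. Nie, and V. Powers. Representations of positive polynomials on noncompact semialgebraic sets via KKT ideals. *Journal of Pure and Applied Algebra*, 209:189–200, 2007.

J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. In *Proceedings of STOC*, 2024. arXiv:2311.13738.

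D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Computational Complexity*, 10:139–154, 2001.

P. Hansen, B. Jaumard, M. Ruiz, and J. Xiong. Global minimization of indefinite quadratic functions subject to box constraints. *Naval Research Logistics*, 40:373–392, 1993.

R. G. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming*, 6:105–109, 1974.

L. A. Kołodziejczyk and N. Thapen. The strength of the dominance rule. In *Proceedings of SAT*, 2024. arXiv:2406.13657.

M. W. Krentel. On finding and verifying locally optimal solutions. *SIAM Journal on Computing*, 19:742–749, 1990.

J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11:796–817, 2001.

A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM Journal on Computing*, 20:56–87, 1991.

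D. Vandenbussche and G. Nemhauser. A branch-and-cut algorithm for nonconvex quadratic programs with box constraints. *Mathematical Programming*, 102:559–575, 2005.

E. A. Yıldırım. Relaxations of KKT conditions do not strengthen finite RLT and SDP-RLT bounds for nonconvex quadratic programs. arXiv:2506.09892, 2025.
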